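# Keep the Mean, Refund the Deviation: A Short Convergence Proof for Delayed Gradient Averaging

Claude

*Autonomous unpublished manuscript*

## Abstract

Delayed Gradient Averaging (DGA) lets the clients of a federated system keep computing while their gradients are being averaged. Zhu et al. [1] proved its non-convex convergence bound with two auxiliary lemmas, which track the iterates round by round and compare the clients in pairs. We give a three-step proof that needs neither lemma and has no case analysis. It follows each gradient through the algorithm: the mean across clients is kept forever, and the deviation from that mean is refunded exactly, within $K+D-1$ steps. One identity and one application of Cauchy–Schwarz then account for both local steps and delay. We obtain the full theorem, with $4(K+D)^2$ improved to $(K+D-1)^2$, and show that the new leading constant cannot be lowered.

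## 1 Introduction

In federated learning, many clients train one model over a slow network. FedAvg [2] makes them stop after every $K$ local steps and wait for an average. DGA [1] removes the wait. The average may arrive $D$ steps late, and each client then corrects its parameter. The main theorem of [1] states that, for stepsizes $\eta\le 1/L$, this adds only $4\eta^2L^2G^2(K+D)^2$ to the usual bound for mini-batch SGD.

The published proof adapts the FedAvg analysis of Yu et al. [3], which measures the clients' drift from the last point where they all agreed. In DGA the clients need never agree again after the first step. The adaptation therefore locates the last fully averaged round, splits cases according to the position within the current round, compares clients two at a time, and returns to their mean. A separate lemma describes how that mean moves.

In this paper, we avoid these steps by asking what happens to a single gradient. Our contributions are the following:

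- We prove the main theorem of [1] at full strength, with a smaller constant. The complete proof is Appendix A.1. Its only outside ingredient is the quadratic upper bound for smooth functions.
- We show that small changes to the proof remove the stepsize restriction and allow the latency to vary across clients and rounds.
- We give one-dimensional examples showing that the coefficients of both error terms are best possible.

## 2 Delayed Gradient Averaging as a Refund Rule

### 2.1 Problem Setting, Preliminaries and Related Works

There are $N$ clients, and the objective is $f=\frac1N\sum_{i=1}^N f_i$ on $\mathbb R^d$. A bar denotes an average over the clients.

**The algorithm** DGA runs for $T$ rounds of $K$ steps. We give step $k$ of round $t$ the single index $n=(t-1)K+k$, so there are $M=TK$ steps. Every client starts from $w^i_1=w_1$. At step $n$, client $i$ samples a stochastic gradient $g^i_n$ at $w^i_n$. Let $m^i_t$ be the sum of its $K$ gradients in round $t$. The update is

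$$
w^i_{n+1}=w^i_n-\eta g^i_n+
\begin{cases}
\eta\,(m^i_t-\overline m_t) & \text{if } n=tK+D \text{ for some } t\ge1,\\
0&\text{otherwise,}
\end{cases}
\tag{1}
$$

and the output is $\overline w_{M+1}$.

This is Algorithm 1 of [1]. There, with $D=sK+r$ and $1\le r\le K$, round $t$ is corrected at step $r$ of round $t+s+1$, whose index is $(t+s)K+r=tK+D$. We also allow $D=0$, which is FedAvg.

**Perturbed iterates** Studying a sequence that takes SGD steps with gradients evaluated at nearby points is the perturbed iterate method of Mania et al. [4]. Stich [5] and Yu et al. [3] applied it to local SGD. We borrow three things from this literature:

- The descent step is the one in [3] and [1].
- Bounding a variance across clients by a second moment appears in [5].
- Writing the gap between real and virtual iterates exactly as a sum of outstanding gradients appears in Stich and Karimireddy [6] for delayed SGD, and in Mishchenko et al. [7] for asynchronous SGD.

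Our simplification comes from applying the last idea to *centered* gradients, for which the DGA correction is an exact cancellation.

**Overlapping communication and computation** CoCoD-SGD [8] overlaps one full round and is analyzed under bounded heterogeneity. LOSCAR-SGD [9] combines a delayed correction with sparse averaging for homogeneous data. The elastic scheduler of [10] substitutes local gradients for missing ones and corrects them one step later.

### 2.2 A step-by-step walk through the life of one gradient

Split each gradient into its mean and its deviation:

$$g^i_j=\overline g_j+\delta^i_j,\qquad \sum_{i=1}^N\delta^i_j=0 .$$

The correction $m^i_t-\overline m_t$ is the sum of the deviations $\delta^i_j$ over round $t$. So the gradient sampled at step $j$ enters (1) at only two steps:

1. At step $j$, the client subtracts $\eta\overline g_j+\eta\delta^i_j$.
2. At step $\rho(j):=K\lceil j/K\rceil+D$, it gets $\eta\delta^i_j$ back.

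**The mean is kept and the deviation is refunded.** All we need to know about this common schedule is that

$$j\le\rho(j)\le j+\tau,\qquad\text{where }\tau:=K+D-1. \tag{2}$$

For example, let $K=2$ and $D=3$, so that $\rho(1)=\rho(2)=5$. Just before and just after this refund,

$$w^i_5=\overline w_5-\eta(\delta^i_1+\delta^i_2+\delta^i_3+\delta^i_4),\qquad w^i_6=\overline w_6-\eta(\delta^i_3+\delta^i_4+\delta^i_5).$$

### 2.3 Theoretical Analysis

We use the hypotheses of [1]. Let $\mathbb E_n$ denote expectation conditional on all samples drawn before step $n$.

**Assumption 1** (Smoothness). *Each $f_i$ is differentiable and $\nabla f_i$ is $L$-Lipschitz.*

**Assumption 2** (Stochastic gradients). *Given the earlier samples, $g^1_n,\dots,g^N_n$ are independent, and*

$$\mathbb E_n g^i_n=\nabla f_i(w^i_n),\qquad \mathbb E_n\|g^i_n\|^2\le G^2,\qquad \mathbb E_n\|g^i_n-\nabla f_i(w^i_n)\|^2\le\sigma^2 .$$

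Independent sampling is explicit in [3] and is used implicitly in the variance computation of [1, Appendix A.2]. Section 3 shows that the theorem is false without it.

**Theorem 2.1.** *Under Assumptions 1 and 2, for all integers $T,K\ge1$ and $D\ge0$ and every $0<\eta\le1/L$, the iterates (1) satisfy*

$$
\frac1{TK}\sum_{n=1}^{TK}\mathbb E\|\nabla f(\overline w_n)\|^2\le\frac{2\big(f(w_1)-\mathbb Ef(\overline w_{TK+1})\big)}{\eta TK}+\eta^2L^2G^2(K+D-1)^2+\frac{L\eta\sigma^2}{N}. \tag{3}
$$

Theorem 2.3 of [1] is the same inequality with the larger factor $4(K+D)^2$ in the middle term, so it follows at once. The proof is in Appendix A.1. The stepsize of [1] then gives their rate with explicit constants.

**Corollary 2.1.1.** *Suppose also that $f(w_1)-\inf f\le\Delta$ and $T\ge N/(K+D)$. With $\eta=\frac{\sqrt N}{L\sqrt{T(K+D)}}$, the left side of (3) is at most*

$$\frac{2L\Delta+\sigma^2}{\sqrt{NTK}}\sqrt{1+\frac DK}+\frac{G^2N(K+D)}{T}.$$

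**DGA with large steps or variable latency** The proof uses the stepsize restriction only once and uses very little about the schedule. Both can be relaxed.

**Proposition 2.2.** *Let Assumptions 1 and 2 hold.*

*(a) For every $\eta>0$, inequality (3) holds with $(K+D)^2$ in place of $(K+D-1)^2$.*

*(b) Let $\eta\le 1/L$, and suppose client $i$ applies the correction for round $t$ at step $tK+D^i_t$, for arbitrary fixed integers $0\le D^i_t\le D$. Then (3) holds with $x_n=w_1-\eta\sum_{j<n}\overline g_j$ in place of $\overline w_n$.*

In (b), $x_{M+1}$ is the parameter that every client holds once its outstanding corrections have been applied. Stich [5, Section 5] uses the same sequence for asynchronous local SGD on convex problems.

**Comparison with the original proof** The descent step is common to both proofs. The saving is in the part that concerns the algorithm.

| Task | Proof in [1] | Proof here |
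|---|---|---|
| Motion of the mean | Lemma A.1, two cases | Identity (4) |
| Position of a client | Lemma A.2: last aligned round, cases $k\ge r$ and $k<r$ | The same identity |
| Distance between clients | Pairwise bound, then Jensen's inequality to reach the mean | Not needed |
| Bias of the averaged gradient | Jensen's inequality again, smoothness, Lemma A.2 | Smoothness and one Cauchy–Schwarz, applied to (4) |

The pairwise comparison is also what introduces the factor 4.

**Comparison with general frameworks** Error feedback [6], elastic consistency [10] and Birch SGD [11] each cover many algorithms. They are formulated for workers that share one objective, and they call for a separate bound on the drift or staleness of the algorithm at hand. The overlap bounds in [8, 9] need a stepsize that shrinks with the length of a round. These results address other settings and do not give (3) for distinct $f_i$ on the whole range $\eta\le1/L$. The simplest earlier proof of the DGA theorem that we know is the one in [1].

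## 3 Sharpness

Two examples, worked out in Appendix A.3, test the error terms of (3).

**Proposition 3.1.**

*(a) For $K=1$ and any $D\ge1$, Theorem 2.1 becomes false if the middle term of (3) is multiplied by a constant $c<1$.*

*(b) For any $N$, it becomes false if the last term is multiplied by a constant $c<1$.*

*(c) For $N\ge2$, it becomes false if independence across clients is dropped, whatever constant multiplies the middle term.*

We do not claim that $(K+D-1)^2$ is optimal for each pair $(K,D)$ with $K>1$.

## 4 Conclusion

DGA keeps the mean of every gradient and refunds the deviation after a bounded time. This description replaces the two lemmas of the original analysis with one identity, and the convergence theorem follows in two further steps. The same argument improves the constant, covers FedAvg, and extends to arbitrary stepsizes and variable latency.

## A Supplementary material

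We use one textbook fact [12, Lemma 1.2.3]: if $\nabla f$ is $L$-Lipschitz, then for all $x,y$,

$$f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\tfrac L2\|y-x\|^2 .$$

All expectations below are finite, since the iterates are square integrable and $f$ grows at most quadratically.

### A.1 Proof of Theorem 2.1

**Step 1: sum the updates.** In (1), client $i$ subtracts $\eta\overline g_j+\eta\delta^i_j$ at step $j$ and adds $\eta\delta^i_j$ back at step $\rho(j)$. Summing over the steps before $n$ gives

$$
w^i_n=\underbrace{w_1-\eta\sum_{j<n}\overline g_j}_{=:\,x_n}\;-\;\eta\sum_{j\in J_n}\delta^i_j,\qquad J_n:=\{j\ge1:\ j<n\le\rho(j)\}. \tag{4}
$$

Here $|J_n|\le\tau$ by (2), and $x_n=\overline w_n$ because $\sum_i\delta^i_j=0$.

**Step 2: bound the bias.** Put $a_n=\nabla f(x_n)$ and $h_n=\mathbb E_n\overline g_n=\frac1N\sum_i\nabla f_i(w^i_n)$. By smoothness and (4), and then Cauchy–Schwarz over at most $N\tau$ terms,

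$$
\mathbb E\|a_n-h_n\|^2\le\mathbb E\Big(\frac{L\eta}N\sum_{j\in J_n}\sum_{i=1}^N\|\delta^i_j\|\Big)^2\le\frac{L^2\eta^2\tau}{N}\sum_{j\in J_n}\mathbb E\sum_{i=1}^N\|\delta^i_j\|^2\le\eta^2L^2G^2\tau^2 . \tag{5}
$$

The last inequality holds because $\sum_i\|\delta^i_j\|^2=\sum_i\|g^i_j\|^2-N\|\overline g_j\|^2$ has expectation at most $NG^2$.

**Step 3: descend.** Variances of independent vectors add, so $\mathbb E_n\|\overline g_n\|^2\le\|h_n\|^2+\sigma^2/N$. Since $x_{n+1}=x_n-\eta\overline g_n$, the quadratic upper bound gives

$$
\begin{aligned}
\frac2\eta\,\mathbb E_n\big[f(x_{n+1})-f(x_n)\big]&\le-2\langle a_n,h_n\rangle+L\eta\|h_n\|^2+\frac{L\eta\sigma^2}N\\
&=-\|a_n\|^2+\|a_n-h_n\|^2+(L\eta-1)\|h_n\|^2+\frac{L\eta\sigma^2}N .
\end{aligned}
\tag{6}
$$

Drop the term $(L\eta-1)\|h_n\|^2\le0$, take expectations, insert (5), and average over $n=1,\dots,TK$. The left side telescopes, and (3) follows. ∎

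### A.2 Consequences

*Proof of Corollary 2.1.1.* The condition on $T$ gives $\eta\le1/L$. The three terms on the right of (3) are at most

$$\frac{2L\Delta}{\sqrt{NTK}}\sqrt{1+\frac DK},\qquad \frac{G^2N(K+D)}T,\qquad \frac{\sigma^2}{\sqrt{NT(K+D)}},$$

and the third is at most $\sigma^2/\sqrt{NTK}$. ∎

*Proof of Proposition 2.2.* (a) Relations (4)–(6) hold for every $\eta>0$. Assumption 2 gives $\|h_n\|\le G$, and $L\eta-1\le L^2\eta^2/4$ always holds. The term dropped from (6) is therefore at most $\eta^2L^2G^2/4$. Finally, $\tau^2+\frac14\le(K+D)^2$.

(b) Identity (4) now holds with client-dependent sets $J^i_n$. All of them lie in the window $\{j\ge1:\ n-\tau\le j<n\}$. Hence (5) holds with this window in place of $J_n$, and Step 3 is unchanged. ∎

### A.3 Proof of Proposition 3.1

Both examples have $d=K=L=1$ and $w_1=0$. Write $\operatorname{clip}_R(w)=\max(-R,\min(w,R))$.

(a) Fix $T>D$ and let $\eta\to0$. Put $b=\eta D$ and $R=2\eta T$. Take two clients, labeled $\pm$, with exact gradients

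$$f_\pm'(w)=b\pm\big(1+\operatorname{clip}_R(w)\big).$$

Then $f'\equiv b$, and the assumptions hold with $\sigma=0$ and $G=1+b+R=1+O(\eta)$.

By (4), each iterate $w^\pm_n$ is $-\eta$ times a sum of at most $T$ terms, each equal to some $\overline g_j$ or $g^\pm_j$. Once $G\le2$, this gives $|w^\pm_n|\le R$, so the clipping is inactive. Therefore $\delta^\pm_j=\pm(1+x_j)=\pm1+O(\eta)$, and (4) yields

$$\overline g_n=b+\tfrac12(w^+_n-w^-_n)=\eta\,(D-|J_n|)+O(\eta^2),\qquad |J_n|=\min(n-1,D).$$

The left side of (3) equals $\eta^2D^2$. The first term on the right equals

$$\frac{2b}T\sum_{n=1}^T\overline g_n=\eta^2D^2\,\frac{D+1}T+O(\eta^3).$$

The middle term, multiplied by $c$, is $c\,\eta^2D^2+O(\eta^3)$. Letting $\eta\to0$ forces $c\ge1-(D+1)/T$. Since $T$ is arbitrary, $c\ge1$.

(b) and (c) Take $T=1$, $f_i'=\operatorname{clip}_1$ and $g^i(w)=f_i'(w)+\varepsilon^i$, where each $\varepsilon^i$ is a uniform random sign. The moment bounds hold with $\sigma^2=1$ and $G^2=2$. For $\eta\le1$ we have $\overline w_2=-\eta\overline\varepsilon$ and $f(\overline w_2)-f(w_1)=\eta^2\overline\varepsilon^{\,2}/2$. With its last term multiplied by $c$, inequality (3) reads

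$$0\le-\eta\,\mathbb E\big[\overline\varepsilon^{\,2}\big]+O(\eta^2)+\frac{c\,\eta}N .$$

Letting $\eta\to0$ forces $c\ge N\,\mathbb E[\overline\varepsilon^{\,2}]$. Independent signs give $c\ge1$, which proves (b). Identical signs give $c\ge N$, which proves (c). ∎
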